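\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ox}{{\mathring{x}}}
\newcommand{\ow}{{\mathring{w}}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Reachable Parametopes Without Lipschitz Facets}
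\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we study when a differential inequality on the facets of a moving parametope certifies a reachable set.
Harapanahalli and Coogan showed that it does if the constraints have Lipschitz derivatives, the parameters have bounded velocity, and every facet is Lipschitz in the offsets.
We show that none of these assumptions is needed.
If the initial set is the closure of its strictly feasible points, it is enough that the constraints be locally Lipschitz and that one active constraint be nondegenerate at each boundary point, however the facets meet.
For smooth constraints and sets which may have no interior, we give a necessary and sufficient condition for invariance. For moving polytopes it consists of the facet inequality and the absence of inward jumps.
For analytic or $C^1$ semialgebraic constraints, we find the weakest hypothesis on the individual sets under which these two conditions characterize invariance: the facet test must be valid for almost every frozen set.
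An example built from a Peano curve shows that this last result fails for $C^\infty$ constraints.
\end{abstract}

\section{INTRODUCTION}

A safety specification for an uncertain system can be verified by enclosing all of its trajectories in a moving set.
When the set is described by constraints, the natural certificate is an inequality on each facet, stating that the facet moves outward at least as fast as the system.
Certificates of this kind underlie interval bounds~\cite{SB13} and polyhedral bounds with fixed~\cite{HB16} or moving~\cite{HB18} normals.
Harapanahalli and Coogan~\cite[Thm.~1]{HC25a} extended them to \emph{parametopes}, which are intersections of parameterized sublevel sets.
Their theorem has since been applied to balls of differentiable, $\ell_1$ and $\ell_\infty$ norms~\cite{HC25b}, and to legged robots~\cite{MHCT26}.
Its main hypothesis is that each facet depends in a Lipschitz way on the offsets.
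This excludes cusps, obstacles which touch, and all nonempty sets without interior.

Invariance theory offers another route.
Nagumo's theorem~\cite{Nag42,Bony69} and its extension to absolutely continuous tubes~\cite{FPR95} characterize invariance through tangent cones.
To turn tangency into a facet inequality, one assumes a constraint qualification, usually transversality~\cite{UGP20} or a condition of Mangasarian--Fromovitz type (MFCQ)~\cite{BM15}.
The most general result of this kind that we know for moving sets is due to Alaoui, Wafo Wembe and Saoud~\cite[Thm.~2]{AWS26}.
It requires constraints which are $C^1$ in time and state, and Abadie's condition at every boundary point of the space-time graph.
That condition fails at cusps, and it cannot be checked one set at a time, even for polytopes.

\paragraph*{Contributions}
In Theorem~\ref{thm:solid}, we obtain the conclusion of~\cite[Thm.~1]{HC25a} for locally Lipschitz constraints and absolutely continuous parameters, with no hypothesis on how different facets meet.
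It applies to sets which violate even Guignard's constraint qualification.
In Theorem~\ref{thm:exact}, we characterize the invariant tubes, including those without interior.
Guignard's condition on the individual sets, with no uniformity in time, reduces invariance to the facet inequality and the absence of inward jumps.
This settles the case of moving polytopes and corrects~\cite[Thm.~3]{AWS26}.
In Theorem~\ref{thm:tame}, we prove that for subanalytic constraints the moving problem reduces to the static one, which gives the weakest possible hypothesis on the individual sets.
Corollary~\ref{cor:emb} applies these results to controlled embeddings, and Section~\ref{sec:sharp} examines the sharpness of the hypotheses.

\subsection{Notations}

Vector inequalities are componentwise, and $\|\cdot\|$ is the Euclidean norm.
We write $\calH^d$ for Hausdorff measure and set $\dist(x,\emptyset)=\infty$.
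A map is $C^{1,1}$ if it has a locally Lipschitz derivative.
The lower right Dini derivative is $D_+V(t)=\liminf_{h\searrow0}(V(t+h)-V(t))/h$.
Clarke's derivative of a locally Lipschitz function $c$ is
\[
c^\circ(p;e)=\limsup_{p'\to p,\ h\searrow0}\frac{c(p'+he)-c(p')}{h},
\]
which equals $Dc(p)e$ when $c$ is $C^1$.
The symbol $\nabla$ denotes the gradient in the state $x$.

For any $E\subseteq\R$, measurable or not, ``a.e.\ $t\in E$'' means outside a null set.
All but countably many points of $E$ are limits from the right of points of $E$.
Hence an identity on $E$ between absolutely continuous functions can be differentiated at a.e.\ $t\in E$.

\section{EXPOSITION: DEGENERATE FACETS}\label{sec:expo}

In this section, we look at two sets to which~\cite[Thm.~1]{HC25a} does not apply.
The facet test is valid for the first and invalid for the second.

\subsection{A Fixed Cusp}\label{expo:cusp}

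Consider the set $\{x\in\R^2:0\le x_2\le x_1^3\}$ and a Lipschitz system $\dot x=f(x)$.
The facet inequalities are
\[
f_2(s,0)\ge0,\qquad f_2(s,s^3)\le3s^2f_1(s,s^3),\qquad s\ge0.
\]
At the origin they say only that $f_2(0)=0$, which seems to allow an exit to the left.
However, subtracting them gives $3s^2f_1(s,s^3)\ge-Ls^3$, so $f_1(0)\ge0$.
The missing inequality is supplied by nearby facet points, which a pointwise constraint qualification ignores.

\subsection{A Polytope Which Jumps}\label{expo:jump}

Consider $\dot x=0$ and, for $t\ge0$, the polytope
\[
\{x\in\R^2:\ |x_1|\le1,\ 0\le x_2\le t^2x_1\}.
\]
The only moving constraint is $x_2-t^2x_1\le0$.
Its time derivative $-2tx_1$ is nonpositive on the polytope for every $t\ge0$, since $x_1\ge0$ there when $t>0$.
Yet the equilibrium $(-1,0)$ belongs to the polytope only at $t=0$.
So the facet test can fail for nonempty compact polytopes with polynomial data and nonzero normals.
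In particular, the sufficiency claim of~\cite[Thm.~3]{AWS26} needs a further hypothesis: each polytope satisfies Abadie's condition, but the space-time graph need not.

\section{GENERAL THEORY: VALIDITY OF THE FACET TEST}

These examples raise three questions: (i) does it matter how the facets meet when the set has an interior? (ii) are jumps the only obstruction when it has none? (iii) what is the weakest hypothesis one can place on the individual sets?

\subsection{Parametope Tubes}

We consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t),w(t)),\qquad w(t)\in\calW,
\end{equation}
with $x\in\R^n$, measurable inputs $w$, and $\calW\subseteq\R^m$ compact.
The map $f$ is Borel, locally bounded, and locally Lipschitz in $x$ uniformly in $w\in\calW$.
Trajectories are written $\phi_f(t,t_0,x_0,w)$, and statements about them refer to the times at which they exist.

Let $g:\R^p\times\R^n\to\R^K$ be locally Lipschitz.
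We collect the center, parameters and offset in $\theta=(\ox,\alpha,y)\in\R^q$, $q=n+p+K$, and set
\[
c(\theta,x):=g(\alpha,x-\ox)-y.
\]

\begin{definition}
The \emph{parametope}~\cite{HC25a} and its $k$-th \emph{facet} are
\begin{align*}
\calP(\theta)&:=\{x:c(\theta,x)\le0\},\\
\calP^k(\theta)&:=\{x\in\calP(\theta):c_k(\theta,x)=0\}.
\end{align*}
The index $k$ is \emph{active} on $\calP^k(\theta)$.
A point $x\in\calP(\theta)$ is \emph{strictly feasible} if no index is active.
It is \emph{noncritical} if $c_k^\circ((\theta,x);(0,e))<0$ for some active $k$ and some $e\in\R^n$, and \emph{critical} otherwise.
\end{definition}

For $C^1$ constraints, a point is noncritical exactly when at least one active gradient is nonzero.

Fix an absolutely continuous curve $\theta:[t_0,t_f]\to\R^q$, and write $\calP_t=\calP(\theta(t))$ and $\calP^k_t=\calP^k(\theta(t))$.
The \emph{tube} is the closed set $\calS:=\{(t,x):x\in\calP_t\}$.
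Its interior and boundary are taken relative to $[t_0,t_f]\times\R^n$.
A subset of $[t_0,t_f]\times\R^n$ is \emph{invariant} if, for every trajectory on an interval $[a,b]\subseteq[t_0,t_f]$, it contains $(b,x(b))$ whenever it contains $(a,x(a))$.
We use the following conditions.

\begin{itemize}
\item[(F)] \emph{Facet inequality.} For a.e.\ $t$, and for all $k$, $x\in\calP_t^k$ and $w\in\calW$,
\[
c_k^\circ\big((\theta(t),x);(\dot\theta(t),f(x,w))\big)\le0.
\]
\item[(J)] \emph{No inward jumps.} For all $t<t_f$ and $x\in\calP_t$,
\[
\liminf_{s\searrow t}\dist(x,\calP_s)=0.
\]
\end{itemize}

If $g$ is $C^1$ and $\dot\ox=f(\ox,\ow)$, the inequality in (F) reads
\begin{equation}\label{eq:xi}
\frac{\partial g_k}{\partial\alpha}[\dot\alpha]+\frac{\partial g_k}{\partial x}[f(x,w)-f(\ox,\ow)]\le\dot y_k,
\end{equation}
with derivatives evaluated at $(\alpha,x-\ox)$.
This is hypothesis (iii) of~\cite[Thm.~1]{HC25a}.
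Condition (J) holds if $\calP_t$ is Hausdorff continuous, or if each $\calP_t$ is the closure of its strictly feasible points.

\begin{lemma}\label{lem:const}
A closed set which is invariant under every constant input is invariant.
\end{lemma}

\begin{proof}
The set is invariant under piecewise constant inputs.
Take a trajectory on $[a,b]$ with input $w$, and a closed ball $R$ containing it in its interior.
The map $t\mapsto f(\cdot,w(t))$ is bounded and measurable with values in the separable space $C(R,\R^n)$.
It is therefore an $L^1$ limit of maps $t\mapsto f(\cdot,w_i(t))$ with $w_i:[a,b]\to\calW$ piecewise constant.
By Gr\"onwall's lemma, the corresponding trajectories from the same initial point converge uniformly to the given one.
\end{proof}

\subsection{Parametopes With Interior}

Our first theorem answers question (i). Let
\[
\calZ:=\{(t,x)\in\partial\calS: x\text{ is a critical point of }\calP_t\}.
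\]

\begin{theorem}[Reachable parametopes]\label{thm:solid}
Let $g$ be locally Lipschitz and $\theta$ absolutely continuous.
If $\calH^n(\calZ)=0$ and (F) holds, then $\cl\inte\calS$ is invariant.
In particular, if $x_0$ is a limit of strictly feasible points of $\calP_{t_0}$, then for every input $w$,
\begin{equation}\label{eq:encl}
\phi_f(t,t_0,x_0,w)\in\calP_t,\qquad t\in[t_0,t_f].
\end{equation}
\end{theorem}

By (F), a trajectory coming from the interior can reach a nondegenerate facet only tangentially.
We show that almost no trajectory does so.
Discarding tangential trajectories by Sard's lemma is a classical device in transport theory~\cite{Bar70}.

\begin{proof}
By Lemma~\ref{lem:const}, we may fix a constant input $w$.
Let $x(\cdot)$ be a trajectory on $[a,b]$, $a<b$, with $(a,x(a))\in\cl\inte\calS$.
Let $v$ be a bounded Lipschitz field which agrees with $f(\cdot,w)$ on an open ball $O\supseteq x([a,b])$, and let $\Phi_t$ be its flow.
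The map $\Lambda(t,z):=\Phi_{-t}(z)$ is locally Lipschitz and constant along trajectories of $v$.
Let $H$ be the set of $(\tau,z)\in\partial\calS$ such that $\tau>t_0$, $z\in O$, and $\Phi_{t-\tau}(z)\in\calP_t$ for all $t<\tau$ close to $\tau$.
We claim that $\Lambda(H)$ is Lebesgue null.

Assume the claim.
Each $\Lambda(t,\cdot)$ is a homeomorphism, so there are points $(a_i,x_i)\in\inte\calS$ converging to $(a,x(a))$ with $\Lambda(a_i,x_i)\notin\Lambda(H)$.
For large $i$, the trajectory of $v$ from $(a_i,x_i)$ stays in $O$ up to time $b$.
It does not meet $\partial\calS$ by then, since the first meeting point would lie in $H$.
It thus stays in $\inte\calS$, and in the limit $(b,x(b))\in\cl\inte\calS$.
Strictly feasible points lie in $\inte\calS$, so~\eqref{eq:encl} follows.

We now prove the claim.
The set $\Lambda(\calZ)$ is null because $\calH^n(\calZ)=0$.
The rest of $H$ is covered by the sets $H_k$ of points of $H$ at which $k$ is active and $c_k^\circ(\cdot\,;(0,e))<0$ for some unit vector $e$.
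By taking a countable cover, it suffices to treat the part of $H_k$ near one of its points $(\bar t,\bar z)$.

Take $e$ for this point, and write states as $u+re$ with $u\in e^\perp$.
Near $(\theta(\bar t),\bar z)$, the function $c_k$ decreases in $r$ at a rate of at least some $\kappa>0$.
Its zero set is therefore locally the graph $r=\psi(\theta,u)$ of a Lipschitz function, and
\begin{equation}\label{eq:graph}
\kappa\,|r-\psi(\theta,u)|\le|c_k(\theta,u+re)|.
\end{equation}
Set $\sigma(t):=t+\int_{t_0}^t\|\dot\theta\|$.
Both $t$ and $\theta(t)$ are Lipschitz functions of $\sigma(t)$. Hence
\[
G(\sigma(t),u):=\Lambda\big(t,\,u+\psi(\theta(t),u)e\big)
\]
defines a Lipschitz map from a box in $\R\times e^\perp\cong\R^n$ to $\R^n$.
Let $N$ be the null set consisting of $t_0$, $t_f$, and the times at which (F) fails or $\theta$ or $\sigma$ is not differentiable.

Let $(\tau,z)\in H_k$ be near $(\bar t,\bar z)$, with $\tau\notin N$. Write
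\[
\Phi_{t-\tau}(z)=u(t)+r(t)e,\quad h(t):=c_k(\theta(t),\Phi_{t-\tau}(z)).
\]
Then $h(\tau)=0$, and $h\le0$ just before $\tau$. By (F),
\[
\limsup_{t\nearrow\tau}\frac{h(\tau)-h(t)}{\tau-t}\le c_k^\circ\big((\theta(\tau),z);(\dot\theta(\tau),v(z))\big)\le0.
\]
Thus $h(t)=o(\tau-t)$ as $t\nearrow\tau$.
Since $\Lambda$ is constant along the trajectory,~\eqref{eq:graph} gives
\[
G(\sigma(t),u(t))=G(\sigma(\tau),u(\tau))+o(\tau-t).
\]
If $G$ is differentiable at $(\sigma(\tau),u(\tau))$, its derivative therefore annihilates $(\dot\sigma(\tau),\dot u(\tau))$.
This vector is nonzero because $\dot\sigma(\tau)\ge1$.

Consequently, the image under $\Lambda$ of this part of $H_k$ lies in the image under $G$ of three sets: the points of the box in $\sigma(N)\times e^\perp$, those where $G$ is not differentiable, and those where $\det DG=0$.
The first is null because $\sigma$ is absolutely continuous, and the second by Rademacher's theorem.
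By the area formula, all three have null image.
\end{proof}

The cusp of Section~\ref{expo:cusp} has $\calZ=\emptyset$ and is covered by Theorem~\ref{thm:solid}.
The polytope of Section~\ref{expo:jump} also has $\calZ=\emptyset$, so the restriction on $x_0$ cannot be dropped.

\subsection{Parametopes Without Interior}

We turn to question (ii), for differentiable constraints.

\begin{definition}[\cite{Gui69}]
A point $z\in\calP(\theta)$ is a \emph{Guignard point} if every vector in the polar of the contingent cone of $\calP(\theta)$ at $z$ is a nonnegative combination of the active gradients $\nabla c_k(\theta,z)$.
\end{definition}

This condition is weaker than Abadie's, which is weaker than MFCQ.
By Farkas' lemma, it always holds for constraints which are affine in $x$.
We apply it to the vector $x-z$, which lies in the polar cone whenever $z$ is a nearest point to $x$.
We say that \emph{tangency} holds at $(t,z,w)$ if
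\[
\liminf_{h\searrow0}\tfrac1h\dist\big(z+hf(z,w),\calP_{t+h}\big)=0.
\]

\begin{theorem}[Invariant tubes]\label{thm:exact}
Let $g$ be $C^{1,1}$ and $\theta$ absolutely continuous.
Then $\calS$ is invariant if and only if (F), (J) and the following condition hold.
\begin{itemize}
\item[(T)] For all but countably many $t$, tangency holds at $(t,z,w)$ for every $w\in\calW$ and every $z\in\calP_t$ which is not a Guignard point.
\end{itemize}
In particular, if $\calP_t$ consists of Guignard points for all but countably many $t$, then $\calS$ is invariant if and only if (F) and (J) hold.
\end{theorem}

The multipliers may be unbounded in time, and the distance to $\calP_t$ is not known to be continuous.
We therefore replace Gr\"onwall's lemma by the following statement, whose proof uses Zygmund's argument for monotonicity~\cite[Ch.~VI]{Saks}.

\begin{lemma}\label{lem:cross}
Assume (J), fix $w\in\calW$ and $\delta>0$, and set $v=f(\cdot,w)$.
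Let $x(\cdot)$ be a trajectory of $v$ on $[a,b]$ with $x(a)\in\calP_a$.
For $t$ in
\[
T:=\{t\in[a,b):\dist(x(t),\calP_t)<\delta\},
\]
let $z(t)$ be a point of $\calP_t$ nearest to $x(t)$.
Suppose $T$ is a countable union of sets $E_0,E_1,\dots$ such that:
\begin{enumerate}[(a)]
\item tangency holds at $(t,z(t),w)$ for every $t\in E_0$;
\item for $j\ge1$, $z$ agrees on $E_j$ with an absolutely continuous curve $z_j:[a,b]\to\R^n$, and for a.e.\ $t\in E_j$,
\begin{equation}\label{eq:key}
\ip{x(t)-z(t)}{v(z(t))-\dot z_j(t)}\le0.
\end{equation}
\end{enumerate}
Then $x(b)\in\calP_b$.
\end{lemma}

\begin{proof}
Set $V(t):=\min\{\delta,\dist(x(t),\calP_t)\}^2$.
Since $\calS$ is closed, $V$ is lower semicontinuous. By (J),
\begin{equation}\label{eq:right}
\liminf_{s\searrow t}V(s)\le V(t),\qquad t\in[a,b).
\end{equation}
Let $L$ be a Lipschitz constant of $v$ on the $\delta$-neighborhood of $x([a,b])$.
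For $t\in E_0$, tangency gives a sequence $h\searrow0$ along which
\begin{align*}
\sqrt{V(t+h)}&\le\|x(t+h)-z(t)-hv(z(t))\|+o(h)\\
&\le(1+Lh)\sqrt{V(t)}+o(h).
\end{align*}
Hence $D_+V(t)\le2LV(t)$.
For $j\ge1$ we have $V=\|x-z_j\|^2$ on $E_j$.
Taking difference quotients along $E_j$ and using~\eqref{eq:key}, we get for a.e.\ $t\in E_j$
\[
D_+V\le2\ip{x-z}{v(x)-\dot z_j}\le2LV.
\]
So $D_+V\le2LV$ on $T\setminus N$, for a null set $N\subseteq\bigcup_{j\ge1}E_j$.

Let $\rho(t):=e^{-(2L+1)t}V(t)$.
On each $E_j$ with $j\ge1$, $\rho$ agrees with an absolutely continuous function.
Such functions map null sets to null sets, so $\rho(N)$ is null.
Suppose $\rho(b)>0$, and choose $\ell\in(0,\rho(b))\setminus\rho(N)$.
Since $\rho(a)=0$ and $\rho$ is lower semicontinuous, there is a last time $\tau$ with $\rho(\tau)\le\ell$, and $\tau<b$.
By~\eqref{eq:right}, $\rho(\tau)=\ell$, so $\tau\notin N$.
Also $V(\tau)<V(b)\le\delta^2$, so $\tau\in T$.
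Therefore $D_+\rho(\tau)\le-\ell<0$, which contradicts $\rho>\ell$ on $(\tau,b]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose $\calS$ is invariant.
Following the trajectory with constant input $w$ from $(t,z)\in\calS$, $t<t_f$, gives tangency at $(t,z,w)$, hence (J) and (T).
If $k$ is active at $z$, then $c_k$ starts at zero and stays nonpositive along this trajectory.
This gives (F) wherever $\theta$ is differentiable.
Only $g\in C^1$ was used here.

Conversely, assume (F), (J) and (T).
Fix a constant input $w$ and set $v=f(\cdot,w)$.
Call $(t,z)\in\calS$, $t<t_f$, an \emph{exit point} if its trajectory lies outside $\calS$ throughout some interval $(t,t+\varepsilon)$.
Tangency holds at all other points of $\calS$ with $t<t_f$.
A trajectory which starts in the closed set $\calS$ and ends outside it passes through an exit point.
By Lemma~\ref{lem:const}, it suffices to show that there are none.

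Suppose there are.
Let $I$ be a set of least cardinality which occurs as the active set of an exit point.
Among the exit points with active set $I$, choose $(a,x_*)$ maximizing the rank of $\{\nabla c_k\}_{k\in I}$, and let $B\subseteq I$ index a basis of their span there.
Every exit point near $(a,x_*)$ has its active set contained in $I$, hence equal to $I$.
At such a point, the rows of $A:=\partial c_B/\partial x$ are independent by continuity, and they span all active gradients by maximality.

Let $x(\cdot)$ be the trajectory from $(a,x_*)$.
Take $\delta$ and $b-a$ positive and small, so that in particular $x(b)\notin\calP_b$.
Define $T$ and $z(t)$ as in Lemma~\ref{lem:cross}.
Let $E_0$ be the set of $t\in T$ with tangency at $(t,z(t),w)$.
Let $E_1$ be the set of remaining times which are not exceptional in (T).
The rest of $T$ is a countable union of singletons, which satisfy (b) trivially.
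It remains to verify (b) on $E_1$.

For $t\in E_1$, $(t,z(t))$ is an exit point near $(a,x_*)$, and $z(t)$ is a Guignard point. Thus
\begin{equation}\label{eq:mult}
x-z=\sum_{k\in I}\mu_k\nabla c_k(\theta,z)=A(\theta,z)^T\lambda,\qquad\mu_k\ge0.
\end{equation}
Here $\|\lambda\|=O(\delta)$, because $A$ has full row rank at $(\theta(a),x_*)$. Define
\[
\Psi(\theta,z,\lambda):=\big(z+A(\theta,z)^T\lambda,\ c_B(\theta,z)\big),
\]
so that $\Psi(\theta(t),z(t),\lambda(t))=(x(t),0)$ on $E_1$.
With $A_*=A(\theta(a),x_*)$, the linear map $(z,\lambda)\mapsto(z+A_*^T\lambda,A_*z)$ is invertible.
Since $g$ is $C^{1,1}$, its difference from $\Psi$ has arbitrarily small Lipschitz constant in $(z,\lambda)$ near $(\theta(a),x_*,0)$, and $\Psi$ is Lipschitz in $\theta$.
For small $\delta$ and $b-a$, there is therefore $C$ such that
\[
\|z(s)-z(t)\|\le C\big(\|x(s)-x(t)\|+\|\theta(s)-\theta(t)\|\big)
\]
for all $s,t\in E_1$.
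(If $B=\emptyset$, then simply $z=x$ on $E_1$.)
So on $E_1$, $z(t)$ is a Lipschitz function of $(\theta(t),x(t))$.
Extending this function to a Lipschitz map on $\R^q\times\R^n$ gives an absolutely continuous curve $z_1$ which agrees with $z$ on $E_1$.

For $k\in I$, we have $c_k(\theta(t),z_1(t))=0$ on $E_1$.
Differentiating and subtracting from (F) gives $\ip{\nabla c_k}{v(z)-\dot z_1}\le0$ for a.e.\ $t\in E_1$.
With~\eqref{eq:mult}, this proves~\eqref{eq:key}.
Lemma~\ref{lem:cross} now gives $x(b)\in\calP_b$, a contradiction.
\end{proof}

\begin{remark}[Connections to the literature]
\leavevmode
\begin{enumerate}[i)]
\item (Lipschitz facets) Suppose the facets are locally Lipschitz in the sense of~\cite[Def.~2]{HC25a}, and let $x\in\calP^k(\theta)$.
Lowering every offset by a small $s>0$ gives points $x_s$ with $\|x_s-x\|=O(s)$ and $c_i(\theta,x_s)\le-s$ for all $i$.
So $\nabla c_k(\theta,x)\neq0$, and $x$ is a limit of strictly feasible points.
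Hence $\calZ=\emptyset$, and Theorem~\ref{thm:solid} contains~\cite[Thm.~1]{HC25a}.
\item (Norm balls) If $g(\alpha,x)$ is any norm of $\alpha x$ and $y>0$, every facet point is noncritical, with $e=\ox-x$.
Theorem~\ref{thm:solid} thus validates the facet test for all norms, beyond the three classes in~\cite{HC25b}.
\item (Abadie's condition) If $\theta$ is $C^1$, the graph satisfies Abadie's condition, and the facet inequality holds at all times, then tangency holds everywhere, and so do (J) and (T).
For system~\eqref{eq:sys} and $C^{1,1}$ constraints, Theorem~\ref{thm:exact} therefore contains~\cite[Thm.~2]{AWS26}.
That result also allows $C^1$ constraints and one-sided Lipschitz inclusions, which Theorem~\ref{thm:exact} does not.
\end{enumerate}
\end{remark}

\subsection{The Weakest Regularity Hypothesis}

Any hypothesis on the individual sets which validates the facet test must do so for constant curves $\theta$.
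This suggests an answer to question (iii).

\begin{definition}[Sound parametope]
Let $g$ be $C^1$.
The parametope $\calP(\theta)$ is \emph{sound} if it is forward invariant under every locally Lipschitz field $v:\R^n\to\R^n$ satisfying
\begin{equation}\label{eq:static}
\ip{\nabla c_k(\theta,x)}{v(x)}\le0\quad\text{for all }k\text{ and }x\in\calP^k(\theta).
\end{equation}
\end{definition}

We call $g$ \emph{subanalytic} if its graph is subanalytic.
This includes all real analytic and all semialgebraic maps.
On bounded sets we use the standard properties of this class: definable choice, $C^1$ cell decomposition, Sard's theorem, and the inequality $\dim(\cl X\setminus X)<\dim X$ for $X\ne\emptyset$~\cite{vdDM96}.

\begin{theorem}[Reduction to frozen sets]\label{thm:tame}
Let $g$ be $C^1$ and subanalytic, and let $\theta$ be absolutely continuous.
If $\calP_t$ is sound for a.e.\ $t$, then $\calS$ is invariant if and only if (F) and (J) hold.
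\end{theorem}

Neither $f$ nor $\theta$ is assumed subanalytic.
No weaker property of the individual sets can replace soundness.
Indeed, suppose $v$ satisfies~\eqref{eq:static} but does not leave $\calP(\theta)$ invariant.
Take $f(x,w)=wv(x)$, $\calW=[0,1]$ and $\ow=0$.
Then the constant curve $\theta$ satisfies $\dot\ox=f(\ox,\ow)$, (F) and (J), and its tube is not invariant.

To prove Theorem~\ref{thm:tame}, we represent the motion of all facets by one Lipschitz field and subtract it from $f$.
We use the Lipschitz stratifications introduced by Mostowski~\cite{Mos85}, in the following form due to Parusi\'nski.

\smallskip\noindent\textbf{Fact} (\cite{Par88,Par94})\textbf{.}
\emph{Let $X$ be a compact subanalytic set, with finitely many given compact subanalytic subsets.
Then $X$ has a finite partition into subanalytic smooth submanifolds, called strata, such that each given subset is a union of strata, and every vector tangent to a stratum at a point extends to a Lipschitz field on $X$ tangent to all strata.}
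\smallskip

The last assertion is the extension property of Lipschitz stratifications~\cite[Prop.~1.5]{Par88}, applied to the field which equals the given vector at the given point and vanishes on the strata of lower dimension.

\begin{lemma}\label{lem:lift}
Let $g$ be $C^1$ and subanalytic, $Q\subseteq\R^q$ compact and subanalytic, and $R\subseteq\R^n$ a compact box.
Then $Q\times\inte R$ is a finite union of $C^1$ submanifolds $M$ with the following property.
For every $(\theta,z)\in M$ and every $(\eta,\nu)$ tangent to $M$ there, some Lipschitz field $W$ on a neighborhood $O$ of $z$ satisfies $W(z)=\nu$ and
\begin{equation}\label{eq:lift}
\frac{\partial c_k}{\partial\theta}(\theta,x)[\eta]+\ip{\nabla c_k(\theta,x)}{W(x)}=0
\end{equation}
for all $k$ and $x\in O$ with $c_k(\theta,x)=0$.
\end{lemma}

\begin{proof}
We use induction on $d=\dim Q$, the case $Q=\emptyset$ being trivial.
Apply the Fact to $X=Q\times R$ and the subsets $X\cap\{c_k=0\}$, and let $\pi(\theta,x)=\theta$.
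Consider the points near which $Q$ is not a $d$-dimensional $C^1$ manifold, together with the images under $\pi$ of the points where the restriction of $\pi$ to a stratum has rank less than $d$.
Their closure $Q'$ is subanalytic, and $\dim Q'<d$ by cell decomposition and Sard's theorem.
The induction hypothesis covers $Q'\times\inte R$.
The remaining manifolds $M$ are the intersections of the strata with the open set $(\R^q\setminus Q')\times\inte R$.

Take $(\theta,z)$ in such an $M$ and a tangent vector $(\eta,\nu)$.
The Fact gives Lipschitz fields $Y_0,\dots,Y_d$, tangent to all strata, such that $Y_0(\theta,z)=(\eta,\nu)$ and $\pi Y_1(\theta,z),\dots,\pi Y_d(\theta,z)$ is a basis of the tangent space $T_\theta Q$.
All strata lie in $Q\times R$, so $\pi Y_i(\theta,x)\in T_\theta Q$ for all $i$ and $x\in R$.
For $x$ near $z$, there are thus unique coefficients $\beta_i(x)$ for which
\[
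Y_0(\theta,x)+\sum_{i=1}^d\beta_i(x)Y_i(\theta,x)
\]
has first component $\eta$.
They vanish at $z$, and they are Lipschitz by Cramer's rule.
Let $W(x)$ be the second component.
If $c_k(\theta,x)=0$, then $c_k$ vanishes on the stratum through $(\theta,x)$, to which $(\eta,W(x))$ is tangent.
This gives~\eqref{eq:lift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
Necessity was shown in the proof of Theorem~\ref{thm:exact}.
For sufficiency, by Lemma~\ref{lem:const}, fix $v=f(\cdot,w)$ and a trajectory $x(\cdot)$ of $v$ on $[a,b]$ with $x(a)\in\calP_a$.
We apply Lemma~\ref{lem:cross} with $\delta=1$ and $E_0=\emptyset$.
Let $Q$ be a compact box containing $\theta([a,b])$, and $R$ a compact box containing all points within distance $2$ of $x([a,b])$.

Definable choice gives a subanalytic map $\zeta$ which assigns to $(\theta,x)\in Q\times R$ a point of $\calP(\theta)\cap R$ nearest to $x$, whenever that set is nonempty.
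For $t\in T$, the point $z(t):=\zeta(\theta(t),x(t))$ lies in $\inte R$ and is nearest to $x(t)$ in all of $\calP_t$.
The domain of $\zeta$ is a finite union of $C^1$ manifolds on which $\zeta$ is $C^1$.
It is therefore a countable union of sets on each of which $\zeta$ agrees with a globally Lipschitz map.
Hence $T$ is a countable union of sets $E_j$ on which $z$ agrees with an absolutely continuous curve $z_j$.
After a further subdivision, $(\theta(t),z(t))$ lies in a single manifold $M_j$ of Lemma~\ref{lem:lift} for all $t\in E_j$.

For a.e.\ $t\in E_j$, the set $\calP_t$ is sound, (F) holds, and $(\dot\theta(t),\dot z_j(t))$ is tangent to $M_j$, being a limit of difference quotients along $E_j$.
Fix such a $t$, and take $W$ and $O$ from Lemma~\ref{lem:lift} for this vector.
Let $\chi\ge0$ be smooth and compactly supported in $O$, with $\chi(z(t))=1$.
Subtracting~\eqref{eq:lift} from (F) shows that the Lipschitz field $\chi\,(v-W)$ satisfies~\eqref{eq:static} on $\calP_t$.
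By soundness, its forward trajectory from $z(t)$ stays in the frozen set $\calP_t$, so it cannot come closer to $x(t)$ than $z(t)$ is.
Its initial velocity is $v(z(t))-\dot z_j(t)$, which proves~\eqref{eq:key}.
\end{proof}

Soundness can be checked without reference to vector fields in the following cases.
Part (i) is the classical argument of~\cite{Bony69}.

\begin{proposition}[Tests for soundness]\label{prop:sound}
Let $g$ be $C^1$, let $\calP=\calP(\theta)$, and let $C$ be the set of critical points in $\partial\calP$.
\begin{enumerate}[i)]
\item If $\calP$ consists of Guignard points, it is sound.
\item If $\calP=\cl\inte\calP$ and $\calH^{n-1}(C)=0$, it is sound.
\item If $\calP=\cl\inte\calP$ and $g$ is subanalytic, then $\calP$ is sound if and only if $\partial\calP\setminus C$ is dense in $\partial\calP$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $z\in\calP$ is nearest to $x$, then~\eqref{eq:static} gives $\ip{x-z}{v(z)}\le0$.
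Along a trajectory on a compact interval, the Lipschitz function $V=\dist(x,\calP)^2$ thus satisfies $\dot V\le2LV$ a.e., and Gr\"onwall's lemma applies.

(ii) The constant tube is the closure of its interior, and $\calZ=[t_0,t_f]\times C$ is $\calH^n$-null.
Apply Theorem~\ref{thm:solid}.

(iii) The set $X=\partial\calP\setminus C$ has dimension at most $n-1$.
If it is dense, then $C=\cl X\setminus X$ is empty or has dimension at most $n-2$, and (ii) applies.
Otherwise, some open ball $O$ meets $\partial\calP$, and does so only in critical points.
An active gradient also vanishes at an interior point of $\calP$, which is a local maximum of its constraint.
So every smooth field supported in $O$ satisfies~\eqref{eq:static}.
One such field carries a point of $\calP\cap O$ along a segment to a point of $O\setminus\calP$.
\end{proof}

\subsection{Controlled Embeddings}

The curve $\theta$ is usually computed by simulating the embedding system of~\cite[Cor.~1]{HC25a}.
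The theorems above justify this computation for degenerate sets and discontinuous feedback.

\begin{corollary}[Controlled embeddings]\label{cor:emb}
Let $g$ be $C^1$, let $U$ and $E$ be arbitrary maps, and let $\theta=(\ox,\alpha,y)$ be an absolutely continuous solution on $[t_0,t_f]$ of
\[
\dot\ox=f(\ox,\ow),\qquad\dot\alpha=U(t,\theta),\qquad\dot y=E(t,\theta).
\]
Suppose that along this solution, for a.e.\ $t$ and every $k$, $E_k$ bounds the left side of~\eqref{eq:xi} from above on $\calP_t^k\times\calW$.
Then~\eqref{eq:encl} holds for every $x_0\in\calP_{t_0}$ and every input in each of the following cases:
\begin{enumerate}[i)]
\item $\calP_{t_0}$ is the closure of its strictly feasible points, and $\nabla c_k\ne0$ on $\calP^k_t$ for all $k$ and $t$;
\item $g(\alpha,x)=\alpha x$ with $\alpha\in\R^{K\times n}$, and (J) holds;
\item $g$ is subanalytic, (J) holds, and for a.e.\ $t$, $\calP_t=\cl\inte\calP_t$ and the noncritical points are dense in $\partial\calP_t$.
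\end{enumerate}
\end{corollary}

\begin{proof}
Condition (F) holds by construction.
Use Theorem~\ref{thm:solid} in case (i), Theorem~\ref{thm:exact} in case (ii), and Theorem~\ref{thm:tame} with Proposition~\ref{prop:sound} in case (iii).
\end{proof}

\section{SHARPNESS OF THE HYPOTHESES}\label{sec:sharp}

In this section, we show that the exceptional sets in Theorems~\ref{thm:solid} and~\ref{thm:exact} cannot be enlarged in the natural ways, and that smoothness cannot replace subanalyticity in Theorem~\ref{thm:tame}.
Throughout, $K=1$, $\ox=0$ and $y=0$.

\subsection{A Critical Facet}

\begin{example}
Let $n=1$, $g(\alpha,x)=x^3$, $f(x,w)=w$ and $\calW=[0,1]$.
Conditions (F) and (J) hold, but trajectories leave $(-\infty,0]$.
Here $\calZ=[t_0,t_f]\times\{0\}$.
So $\calH^n(\calZ)=0$ cannot be relaxed to $\calH^n(\calZ)<\infty$.
\end{example}

\subsection{Sets Which Shrink Through Critical Points}

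Let $\Gamma\subseteq D\subseteq\R\times\R^n$ be closed sets.
Suppose that near each point outside $\Gamma$, $D$ has the form $\{(\alpha,x):\varrho(x)\le0\}$, where $\varrho$ is smooth and $\nabla\varrho\ne0$ at its zeros.
Take a locally finite smooth partition of unity $\{\chi_j\}$ on the complement of $\Gamma$, with compact supports in such neighborhoods, and set
\[
g:=\sum_j\varepsilon_j\chi_j\varrho_j,\qquad\varepsilon_j>0,\quad\varepsilon_j\|\chi_j\varrho_j\|_{C^j}\le2^{-j}.
\]
Then $g$ is $C^\infty$, and it vanishes on $\Gamma$ with all its derivatives.
At a point outside $\Gamma$, the relevant $\varrho_j$ have the same sign.
Where they vanish, their gradients are positive multiples of one another.
Hence $\{g\le0\}=D$, $\partial g/\partial\alpha=0$ on $\{g=0\}$, and $\nabla g\ne0$ on $\{g=0\}\setminus\Gamma$.
With $f=0$ and $\alpha(t)=t$, the inequality in (F) holds at every time.

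\begin{example}[Cantor staircase]
Let $\varphi$ be the Cantor function, extended continuously by constants outside $[0,1]$.
Let $D=\{(\alpha,x):x\ge\varphi(\alpha)\}$, and let $\Gamma$ be the graph of $\varphi$ over the Cantor set.
Then $\calP_t=[\varphi(t),\infty)$ satisfies (F) and (J) on $[0,1]$, and it consists of Guignard points for a.e.\ $t$.
The tube is not invariant.
So the countable exceptional set in (T) cannot be replaced by a null set.
\end{example}

\begin{example}[Peano curve]
Bochi and Milet~\cite{BoMi} constructed a continuous curve $\gamma:[0,\infty)\to\R^2$ such that, for every $s>0$, the set $\gamma([0,s])$ is a closed region bounded by a $C^\infty$ Jordan curve through $\gamma(s)$. Set
\begin{align*}
D&=\{(\alpha,x):x\in\gamma([0,e^{-\alpha}])\},\\
\Gamma&=\{(\alpha,\gamma(e^{-\alpha})):\alpha\in\R\}.
\end{align*}
A small change in $s$ changes $\gamma([0,s])$ only near $\gamma(s)$, so the construction applies.
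The sets $\calP_t=\gamma([0,e^{-t}])$ are Hausdorff continuous, so (J) holds along with (F).
Each has exactly one critical boundary point, and is therefore sound by Proposition~\ref{prop:sound}(ii).
However, they shrink to a point while $f=0$, so the tube over $[0,t_f]$ is not invariant for large $t_f$.

Thus Theorem~\ref{thm:tame} fails for $C^\infty$ constraints, even when every $\calP_t$ is sound.
Likewise, neither Theorem~\ref{thm:solid} nor condition (T) tolerates one arbitrary exceptional point at each time.
\end{example}

\section{CONCLUSION}

In this work, we showed that the facet test for parametopes is valid well beyond Lipschitz facets.
For trajectories starting in the closure of the interior of the tube, one nondegenerate active constraint at each boundary point suffices.
For moving polytopes, and more generally under Guignard's condition, inward jumps are the only obstruction.
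For subanalytic constraints, the same holds under the weakest possible hypothesis on the individual sets.
Two questions remain for future work: an explicit description of all sound parametopes which are not the closure of their interior, and an extension to one-sided Lipschitz dynamics, whose flows need not be invertible.

\end{document}
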